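# How Often Can a Discarded Feature Return to a Sparse Support Vector Machine?

Claude

*Autonomous unpublished manuscript*

## 1 The Primal Problem

Let $\mathbf X\in\mathbb R^{m\times n}$ have the samples $\mathbf x_1,\dots,\mathbf x_n$ as columns and the features $\mathbf f_1,\dots,\mathbf f_m$ as rows. Let $\mathbf y\in\{-1,+1\}^n$ be the labels, with both classes present, and write $t_+=\max(t,0)$. For $\lambda>0$, the L1-regularized L2-loss support vector machine (SVM) is

$$\min_{\mathbf w,b}\ \frac12\sum_{i=1}^n\big(1-y_i(\mathbf w^\top\mathbf x_i+b)\big)_+^2+\lambda\|\mathbf w\|_1. \tag{1}$$

Feature $j$ is *active* in a solution if $w_j\ne0$. We also study the model *without bias*, in which $b$ is fixed at $0$, as in [9]. That model depends on the data only through the vectors $\mathbf z_i=y_i\mathbf x_i$.

Zhao and Liu [11] gave a safe rule that discards inactive features of Eq. (1) as $\lambda$ decreases. A feature discarded at one value of $\lambda$ must be tested again at the next. We ask how many times the verdict can change.

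For fixed $m$, we show that the first feature to enter the model can be discarded and become active again $\Omega(n^{m-1})$ times, and that the solution path can have $\Omega(n^m)$ linear pieces. Without bias, both orders are optimal for every $m$. With bias, they are optimal for $m\le3$ and $m\le2$ respectively, and within a factor $O(n)$ of optimal otherwise.

## 2 The Dual Problem and Its Path

Let $\hat{\mathbf f}_j=\operatorname{diag}(\mathbf y)\mathbf f_j$. As derived in [11], the dual solution $\boldsymbol\theta(\lambda)$ is the Euclidean projection of $\mathbf 1/\lambda$ onto

$$\mathbf F=\{\boldsymbol\theta\ge\mathbf 0:\ \mathbf y^\top\boldsymbol\theta=0,\ \ |\hat{\mathbf f}_j^\top\boldsymbol\theta|\le1\ \text{ for all }j\}.$$

A pair $(\mathbf w,b)$ solves Eq. (1) exactly when its slacks $\alpha_i=(1-y_i(\mathbf w^\top\mathbf x_i+b))_+$ satisfy

$$\mathbf y^\top\boldsymbol\alpha=0,\qquad |\hat{\mathbf f}_j^\top\boldsymbol\alpha|\le\lambda\ \text{ for all }j,\qquad \hat{\mathbf f}_j^\top\boldsymbol\alpha=\lambda\operatorname{sign}(w_j)\ \text{ if }w_j\ne0. \tag{2}$$

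All solutions have the same slacks $\boldsymbol\alpha(\lambda)=\lambda\boldsymbol\theta(\lambda)$. Without bias, the constraints $\mathbf y^\top\boldsymbol\theta=0$ and $\mathbf y^\top\boldsymbol\alpha=0$ are dropped.

Let $S(\lambda)=\{i:\alpha_i(\lambda)>0\}$ be the *support set*. Define $\boldsymbol\sigma(\lambda)\in\{-1,0,1\}^m$ by $\sigma_j=\hat{\mathbf f}_j^\top\boldsymbol\theta(\lambda)$ if this number is $\pm1$, and $\sigma_j=0$ otherwise. The next two propositions are standard, and they hold with or without bias.

**Proposition 2.1.** *The values of $\lambda$ with a given pair $(S,\boldsymbol\sigma)$ form an interval, and $\boldsymbol\alpha$ is affine on it.*

*Proof.* The pair specifies which constraints of $\mathbf F$ are tight. It therefore fixes a relatively open face $G$ and its normal cone $N$. A point $\boldsymbol\theta\in G$ is the projection of $s\mathbf 1$ exactly when $s\mathbf 1-\boldsymbol\theta\in N$. The pairs $(s,\boldsymbol\theta)$ with this property form a convex set, and $s$ determines $\boldsymbol\theta$. So $s=1/\lambda$ ranges over an interval on which $\boldsymbol\theta$ is affine in $s$, and $\lambda\boldsymbol\theta$ is affine in $\lambda$. ∎

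A *piece* of the path is a maximal subinterval of $(0,\infty)$ on which $\boldsymbol\alpha$ is affine. Proposition 2.1 gives

$$\#\text{pieces}\ \le\ 3^m\cdot\#\{S(\lambda):\lambda>0\}. \tag{3}$$

**Proposition 2.2.** *Let $\boldsymbol\theta^{(j)}$ be the dual solution after feature $j$ is deleted. Then $|\hat{\mathbf f}_j^\top\boldsymbol\theta|<1$ if and only if $|\hat{\mathbf f}_j^\top\boldsymbol\theta^{(j)}|<1$. If $|\hat{\mathbf f}_j^\top\boldsymbol\theta^{(j)}|>1$, then feature $j$ is active in every solution.*

*Proof.* If $\boldsymbol\theta^{(j)}$ satisfies the $j$th constraint, it equals $\boldsymbol\theta$. If $\boldsymbol\theta$ satisfies that constraint strictly, it is a local, hence global, minimizer without it, and the two are again equal. Finally, a solution with $w_j=0$ also solves the problem without feature $j$, which forces $\boldsymbol\theta^{(j)}=\boldsymbol\theta\in\mathbf F$. ∎

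## 3 The Relationship between Screening and the Path

Define the *discard set* of feature $j$ as

$$D_j=\{\lambda>0:\ |\hat{\mathbf f}_j^\top\boldsymbol\theta(\lambda)|<1\}.$$

This is exactly where the rule of [11] is able to remove the feature. Given $\boldsymbol\theta(\lambda_1)$ with $\lambda_1>\lambda_2$, the rule builds a region containing $\boldsymbol\theta(\lambda_2)$ from two variational inequalities. It discards feature $j$ if $|\hat{\mathbf f}_j^\top\boldsymbol\theta|<1$ throughout the region, which is impossible when $\lambda_2\notin D_j$. Combining the two inequalities shows that the region lies within distance $\sqrt n\,(1/\lambda_2-1/\lambda_1)$ of $\boldsymbol\theta(\lambda_1)$. So when $\lambda_2\in D_j$, the feature is discarded as soon as $\lambda_1$ is close enough to $\lambda_2$.

Over all data sets with $m$ features and at most $n$ samples, let

- $R(n,m)$ be the largest number of connected components of a discard set;
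- $L(n,m)$ be the largest number of pieces;
- $V(n,m)$ be the largest number of different sets $\{i\in S(\lambda):y_i=+1\}$ on one path.

We write $R_0$ and $L_0$ for the first two quantities without bias.

**Proposition 3.1.** *For $m\ge2$, $R(n,m)\le L(n,m-1)$ and $R_0(n,m)\le L_0(n,m-1)$.*

*Proof.* By Proposition 2.2, $\lambda\in D_j$ exactly when $-\lambda<\hat{\mathbf f}_j^\top\boldsymbol\alpha^{(j)}(\lambda)<\lambda$, where $\boldsymbol\alpha^{(j)}$ is the path without feature $j$. On each piece of that path, these two linear inequalities define an interval. ∎

Mairal and Yu [5] showed that the Lasso path has $(3^m+1)/2$ pieces in the worst case, so the corresponding counts for the Lasso do not grow with $n$. For the hinge-loss SVM with a ridge penalty, Gärtner, Jaggi and Maria [3] obtained order $2^m$ pieces from $2m+2$ samples. Their example in the plane gives a linear lower bound. Both exponential constructions need the dimension to grow with the sample size.

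For a class of problems that includes Eq. (1), Rosset and Zhu [9, Section 3.2] report $O(n)$ steps on average and about $O(1)$ dropped variables. I am not aware of an earlier superlinear lower bound for Eq. (1) with a fixed number of features. The results below show that two features are enough for order $n^2$ steps, and also for order $n$ drops.

## 4 Constructing a Long Path

Fix $m\ge1$ and an integer $q\ge2$. We use $m$ groups of $q$ samples. Between two consecutive changes of support in one group, the next group will run through all of its $q$ states.

Two known ideas enter. Composing sawtooth functions is the way to produce many linear regions in a deep ReLU network [8, 10]. Placing successive coordinates on separated scales comes from the deformed products of linear programming [1], which also underlie [3]. Here the composition is carried out by the optimality conditions (2).

### 4.1 The Limit System

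Let $H=q(q+1)/2$. Put $s_0=H$ and $s_l=2H(-1)^l$ for $1\le l<q$, and define

$$\Phi(u)=\sum_{l=0}^{q-1}(u-l)_+,\qquad T(u)=\sum_{l=0}^{q-1}s_l\,(u-l)_+.$$

The function $\Phi$ is an increasing bijection from $(0,q)$ onto $(0,H)$. The function $T$ takes the values $0,H,0,H,\dots$ at $0,1,\dots,q$, so it maps each interval $(i-1,i)$, $1\le i\le q$, affinely onto $(0,H)$. Consider the system

$$\Phi(u_1)=\lambda,\qquad \Phi(u_k)=T(u_{k-1}),\quad k=2,\dots,m. \tag{4}$$

For each index $\mathbf i=(i_1,\dots,i_m)\in\{1,\dots,q\}^m$, we solve it backwards. Set $u_m=i_m-\frac12$. For $k=m,\dots,2$, let $u_{k-1}$ be the unique point of $(i_{k-1}-1,i_{k-1})$ with $T(u_{k-1})=\Phi(u_k)$. Call the resulting vector $\mathbf u^{\mathbf i}$, and put $\lambda_{\mathbf i}=\Phi(u_1)>0$.

We will need the order of these numbers. Fix the prefix $(i_1,\dots,i_{m-1})$ and let $u_m$ range over all of $(0,q)$. The backward solution makes $\lambda$ a continuous, strictly monotone function of $u_m$, so $\lambda$ ranges over an interval. Different prefixes give disjoint intervals, because Eq. (4) recovers $u_1,\dots,u_m$ from $\lambda$. Hence, in the sorted list of all the $\lambda_{\mathbf i}$, the $q$ values with a common prefix are consecutive, and $i_m$ is monotone along them.

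### 4.2 Constructing the Samples

We first work without bias. For a small $\varepsilon>0$, let $\pi_1=\varepsilon$ and $\pi_k=\varepsilon^{k+1}$ for $k\ge2$. Put $s_{k,l}=s_l$ for $k<m$ and $s_{m,l}=0$. For $1\le k\le m$ and $0\le l<q$, define

$$\mathbf z_{k,l}=\frac{p_{k,l}}{\pi_k}\,\mathbf e_k-\frac{\varepsilon s_{k,l}}{\pi_{k+1}}\,\mathbf e_{k+1},\qquad p_{k,l}=1+l\varepsilon^k+\varepsilon s_{k,l}.$$

Here $\mathbf e_k$ is the $k$th unit vector, and terms with index $m+1$ are absent. Substituting $w_k=\pi_k(1-\varepsilon^ku_k)$ gives

$$1-\mathbf z_{k,l}^\top\mathbf w=\varepsilon^k\eta_{k,l},\qquad \eta_{k,l}=p_{k,l}u_k-l-\varepsilon^2s_{k,l}u_{k+1}.$$

If all weights are positive, the optimality conditions are $\hat{\mathbf f}_k^\top\boldsymbol\alpha=\lambda$ for all $k$. After multiplication by $\pi_k/\varepsilon^k$, they read

$$\begin{aligned}
\sum_l p_{1,l}(\eta_{1,l})_+&=\lambda,\\
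\sum_l p_{k,l}(\eta_{k,l})_+-\sum_l s_l(\eta_{k-1,l})_+&=\varepsilon\lambda,\qquad k=2,\dots,m.
\end{aligned} \tag{5}$$

At $\varepsilon=0$, this is Eq. (4).

Fix $\mathbf i$ and take $\lambda=\lambda_{\mathbf i}$. In Eq. (5), replace $(\eta_{k,l})_+$ by $\eta_{k,l}$ when $l<i_k$, and by $0$ when $l\ge i_k$. The result is a linear system in $\mathbf u$ whose coefficients are polynomials in $\varepsilon$. At $\varepsilon=0$, its matrix is lower triangular with diagonal $(i_1,\dots,i_m)$, and its solution is $\mathbf u^{\mathbf i}$. For small $\varepsilon$ it therefore has a unique solution, which tends to $\mathbf u^{\mathbf i}$.

Since $i_k-1<u^{\mathbf i}_k<i_k$, for small $\varepsilon$ this solution satisfies

$$\eta_{k,l}>0\ \text{ for }l<i_k,\qquad \eta_{k,l}<0\ \text{ for }l\ge i_k,\qquad w_k>0. \tag{6}$$

It thus solves Eq. (5), and $\mathbf w$ is optimal. There are finitely many indices, so one $\varepsilon$ works for all of them, and

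$$S(\lambda_{\mathbf i})=\{(k,l):\ l<i_k\}.$$

The linear system is nonsingular and the inequalities (6) are strict, so $S$ is constant near each $\lambda_{\mathbf i}$. For $\mathbf i\ne\mathbf i'$, some slack then vanishes near one of $\lambda_{\mathbf i},\lambda_{\mathbf i'}$ and is positive at the other. These two values cannot lie in one piece.

### 4.3 Adding the Bias

Replace each $\mathbf z_i$ by the two labeled samples $(\mathbf z_i,+1)$ and $(-\mathbf z_i,-1)$. The objective of Eq. (1) is then convex and even in $b$, so $b=0$ is optimal. At $b=0$, it is twice the objective without bias at parameter $\lambda/2$. If $\boldsymbol\alpha^0$ denotes the path without bias, then

$$\boldsymbol\alpha(\lambda)=\big(\boldsymbol\alpha^0(\lambda/2),\ \boldsymbol\alpha^0(\lambda/2)\big). \tag{7}$$

Up to this rescaling of $\lambda$, the doubling preserves the pieces, the optimal weights and the discard sets. It also gives every feature mean zero. We have proved the following theorem.

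**Theorem 4.1.** *For all $m\ge1$ and $q\ge2$, there is a data set with $m$ features and $2mq$ samples whose path has at least $q^m$ pieces and at least $q^m$ different sets of positive support vectors. Without bias, $mq$ samples give at least $q^m$ pieces and $q^m$ support sets.*

Jaggi [4] asked whether worst-case path bounds like those for the Lasso hold for the L2-loss SVM with a ridge penalty. The same construction gives such a bound for the number of support sets.

**Corollary 4.2.** *The support set counts in Theorem 4.1 also hold for the penalty $\frac\lambda2\|\mathbf w\|_2^2$.*

*Proof.* Replace every $\pi_k$ by $\sqrt{\pi_k}$. The optimality conditions $\hat{\mathbf f}_k^\top\boldsymbol\alpha=\lambda w_k$ become Eq. (5) with its $k$th right-hand side multiplied by $1-\varepsilon^ku_k$. For each $\mathbf i$, the system in Section 4.2 is still linear in $\mathbf u$ and is unchanged at $\varepsilon=0$. The doubling argument also applies as before. ∎

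## 5 The Returns of the First Feature

We now add a feature to the data of Section 4.2 so that its status follows the parity of $i_m$. In this section, $\boldsymbol\alpha$ and $\boldsymbol\theta$ refer to the problem with the original $m$ features and no bias.

Choose $d_0,\dots,d_{q-1}$ such that

$$\sum_l d_l\,\big(i-\tfrac12-l\big)_+=(-1)^i,\qquad i=1,\dots,q.$$

This system is triangular with diagonal entries $\frac12$. Let $\mathbf d$ have the entry $d_l/\varepsilon^m$ at sample $(m,l)$ and zeros elsewhere. Then $\mathbf d^\top\boldsymbol\alpha(\lambda_{\mathbf i})\to(-1)^{i_m}$ as $\varepsilon\to0$. Fix $\varepsilon$ small enough that all these numbers have the sign of their limit.

Next choose $\kappa>0$ with $\kappa|\mathbf d^\top\boldsymbol\alpha(\lambda_{\mathbf i})|<\lambda_{\mathbf i}$ for all $\mathbf i$, and define $\hat{\mathbf f}_{m+1}=\hat{\mathbf f}_1+\kappa\mathbf d$. Since $\hat{\mathbf f}_1^\top\boldsymbol\theta(\lambda_{\mathbf i})=1$,

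$$\hat{\mathbf f}_{m+1}^\top\boldsymbol\theta(\lambda_{\mathbf i})\in
\begin{cases}(0,1),& i_m\text{ odd},\\ (1,2),& i_m\text{ even}.\end{cases} \tag{8}$$

Apply Proposition 2.2 to the problem with $m+1$ features. For odd $i_m$, we get $\lambda_{\mathbf i}\in D_{m+1}$. For even $i_m$, the new feature is active in every solution. By the order found in Section 4.1, its status changes at least $(q-1)q^{m-1}$ times. Hence $D_{m+1}$ has at least $(q-1)q^{m-1}/2\ge q^m/4$ components.

Two more samples make this feature the first to enter, and also equalize the feature norms. For large $\rho$, put $r_j=(\rho^2-\|\hat{\mathbf f}_j\|_2^2)^{1/2}$. Append to $\hat{\mathbf f}_j$ the two entries

$$\Big(\frac{3r_j}5,\ \frac{4r_j}5\Big)\ \text{ if }j\le m,\qquad \Big(\frac{r_j}{\sqrt2},\ \frac{r_j}{\sqrt2}\Big)\ \text{ if }j=m+1.$$

Every feature now has norm $\rho$. The finitely many solutions built in Section 4.2 have positive weights, so for large $\rho$ both new samples have margin greater than $1$ at each of them. These solutions remain optimal for the $m$-feature problem, and Eq. (8) is unchanged.

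While $\mathbf w=\mathbf 0$, all slacks equal $1$. A feature that uniquely maximizes $|\mathbf 1^\top\hat{\mathbf f}_j|$ is therefore the first to enter, as in [11, Section 5]. As $\rho\to\infty$, this quantity is $\frac75\rho+O(1)$ for $j\le m$ and $\sqrt2\rho+O(1)$ for $j=m+1$. So feature $m+1$ enters first.

Dividing the data by $\rho$ only rescales $\lambda$, and Eq. (7) transfers the example to the model with bias. This yields the following theorem.

**Theorem 5.1.** *For all $m\ge1$ and $q\ge2$, there is a data set with $2mq+4$ samples and $m+1$ centered features of unit norm in which the first feature to enter has at least $q^m/4$ separate discard intervals. Between any two of these intervals there is a value of $\lambda$ at which that feature is active in every solution. Without bias, the same holds for $mq+2$ samples and features of unit norm.*

These data are badly conditioned, and the theorem concerns only the worst case.

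## 6 Bounding the Length of the Path

### 6.1 Counting Cells

A support set has the form $\{i:y_i(\mathbf w^\top\mathbf x_i+b)<1\}$. Multiplying $(\mathbf w,b)$ by a number slightly greater than $1$ keeps this set and removes all ties. Each support set therefore comes from an open cell of an arrangement of at most $n$ hyperplanes.

For $n\ge d$, such an arrangement in $\mathbb R^d$ has at most $\sum_{i\le d}\binom ni\le(en/d)^d$ cells [7, Section 6.1]. Here $d=m$ without bias and $d=m+1$ with bias.

The positive support vectors are cut from their class by a halfspace of $\mathbb R^m$. Halfspaces cut at most $2\sum_{i\le m}\binom{n-1}i$ subsets from $n$ points [2]. Together with Eq. (3), these counts give the next theorem.

**Theorem 6.1.** *For $n>m\ge1$,*

$$L_0(n,m)\le\Big(\frac{3en}m\Big)^m,\qquad L(n,m)\le3^m\Big(\frac{en}{m+1}\Big)^{m+1},\qquad V(n,m)\le2\Big(\frac{en}m\Big)^m.$$

The bias adds a dimension, and with it a factor $n$ in the bound on $L$. We now show that this factor can be removed for $m\le2$.

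### 6.2 Constructing the Convex Sets $\mathbf C_j$

Since both classes are present, $\mathbf F$ contains a point with positive coordinate sum. The projection of $\mathbf 1/\lambda$ is thus nonzero. By Eq. (2), the slacks of the two classes have the same sum $\tau>0$.

For $\mathbf a\in\mathbb R^m$, let $\boldsymbol\beta(\mathbf a)$ be the projection of the vector $(\mathbf a^\top\mathbf z_i)_i$ onto the product of two probability simplices, one for each class. Explicitly,

$$\beta_i(\mathbf a)=(t_{y_i}+\mathbf a^\top\mathbf z_i)_+,$$

where $t_{+1}$ and $t_{-1}$ are the unique numbers that make each class sum to $1$. For any solution of Eq. (1), the vector $\boldsymbol\alpha/\tau$ has this form, with $\mathbf a=-\mathbf w/\tau$ and $t_{\pm1}=(1\mp b)/\tau$.

Let $\mathbf C_j=\{\mathbf a:\beta_j(\mathbf a)>0\}$. The inequality $t_{y_j}>-\mathbf a^\top\mathbf z_j$ holds exactly when the class sum at the threshold $-\mathbf a^\top\mathbf z_j$ is less than $1$. Hence

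$$\mathbf C_j=\Big\{\mathbf a:\sum_{i:\,y_i=y_j}\big(\mathbf a^\top(\mathbf z_i-\mathbf z_j)\big)_+<1\Big\}.$$

This is an open convex polyhedron containing the origin. It is defined by the inequalities

$$\ell_{j,A}(\mathbf a):=1+\sum_{i\in A}\mathbf a^\top(\mathbf z_j-\mathbf z_i)>0, \tag{9}$$

where $A$ ranges over the nonempty sets of other samples in the class of $j$.

### 6.3 The Case: $m=1$

Each $\mathbf C_j$ is an interval. Their endpoints divide the line into at most $4n+1$ points and open intervals, and the support set is constant on each. Eq. (3) gives $L(n,1)\le12n+3$.

### 6.4 The Case: $m=2$

The $\mathbf C_j$ are now polygons. Two of their boundaries can cross many times, but the lower boundary of one meets the upper boundary of another at most twice. We show that only crossings of this second kind need to be counted.

**Generic data.** We may assume that the entries of $\mathbf X$ are linearly independent over $\mathbb Q$. To see this, fix $\lambda$. Every solution has $\lambda\|\mathbf w\|_1\le n/2$ and slacks at most $\sqrt n$. Since both classes are present, this also bounds $b$, locally uniformly in $\mathbf X$. Limits of solutions are solutions and the slacks are unique, so $\boldsymbol\alpha(\lambda)$ is continuous in $\mathbf X$.

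Each breakpoint of a path is witnessed by three nearby values of $\lambda$ at which $\boldsymbol\alpha$ agrees with no affine function. Choose these triples in disjoint intervals. They remain witnesses after a small perturbation of $\mathbf X$, so the perturbation does not decrease the number of pieces.

**Reduction to one equation.** If a solution has a zero weight, then $\mathbf a$ lies on a coordinate axis. As in Section 6.3, such solutions give at most $2(4n+1)$ support sets.

Otherwise, Eq. (2) gives $\mathbf h^\top\boldsymbol\beta=0$ for one of the two vectors $\mathbf h=\hat{\mathbf f}_1\pm\hat{\mathbf f}_2$. Fix a choice of $\mathbf h$ that occurs, and let $\mathbf c=\hat{\mathbf f}_1$. Use linear coordinates $(u,v)$ for $\mathbf a$ in which $\mathbf a^\top\mathbf z_i=uc_i+vh_i$. We must count the support sets on the zero set of the continuous function

$$M(u,v)=\mathbf h^\top\boldsymbol\beta(u,v).$$

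**Proposition 6.2.** *For each $u$, the function $M(u,\cdot)$ is nondecreasing and has a zero. All of its zeros give the same $\boldsymbol\beta$.*

*Proof.* Adding the variational inequalities of the two projections gives

$$\|\boldsymbol\beta(u,v')-\boldsymbol\beta(u,v)\|_2^2\le(v'-v)\big(M(u,v')-M(u,v)\big).$$

This proves monotonicity and the last claim. For existence, project $u\mathbf c$ onto the product of simplices intersected with $\{\mathbf h^\top\boldsymbol\beta=0\}$. This polytope is nonempty by the choice of $\mathbf h$. A Lagrange multiplier for the added equation gives a zero $v$. ∎

The coefficient of $v$ in $\ell_{j,A}$ is $\sum_{i\in A}(h_j-h_i)$. By genericity, these coefficients are nonzero and pairwise different. All the $\ell_{j,A}$ have constant term $1$. So no polygon has a vertical edge, and the boundaries of two different polygons share only finitely many points. We can write

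$$\mathbf C_j=\{(u,v):\ u\in I_j,\ \ \gamma_j^-(u)<v<\gamma_j^+(u)\},$$

where $I_j$ is an open interval, $\gamma_j^-$ is convex and $\gamma_j^+$ is concave. We call the closures of their graphs the *lower chain* and the *upper chain* of $\mathbf C_j$. A chain may be missing, in which case the corresponding function is infinite.

**Proposition 6.3.** *$M$ is convex on every open disc that meets no upper chain. It is concave on every open disc that meets no lower chain.*

*Proof.* Away from the chains, the support set is locally constant and $M$ is locally affine.

Take a point in the interior of an edge of $\mathbf C_k$ that lies on no other boundary. Near it, the other support vectors in the class of $k$ form a fixed nonempty set $A$. Solving for the threshold of this class gives, on both sides of the edge,

$$\beta_k=\frac{(\ell_{k,A})_+}{|A|+1},\qquad \beta_i=\beta_i^0-\frac{\beta_k}{|A|}\quad(i\in A),$$

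where each $\beta_i^0$ is affine. The remaining coordinates are affine near the point. Therefore

$$M=\text{affine}+\frac{\partial\ell_{k,A}/\partial v}{|A|\,(|A|+1)}\,(\ell_{k,A})_+. \tag{10}$$

On a lower chain, $\mathbf C_k$ lies above the edge. Then $\partial\ell_{k,A}/\partial v>0$, and $M$ is locally convex. On an upper chain the sign is reversed, and $M$ is locally concave.

In a disc that meets no upper chain, $M$ is thus locally convex outside a finite set. It is convex on every segment that avoids this set, and by continuity on every segment. The concave case is symmetric. ∎

Let $U_j$ be the set of $u$ for which the zeros of $M(u,\cdot)$ lie in $\mathbf C_j$. By Proposition 6.2, either all of these zeros do or none does.

**Proposition 6.4.** *$U_j$ is a union of at most $4n-3$ intervals.*

*Proof.* For $u\in I_j$, let $\mu^\pm(u)=M(u,\gamma_j^\pm(u))$. We claim that

$$U_j=\{u\in I_j:\mu^-(u)<0\}\cap\{u\in I_j:\mu^+(u)>0\}, \tag{11}$$

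where the condition for a missing chain is omitted. If $u\in U_j$, neither boundary point above $u$ is a zero, and monotonicity gives the two signs. Conversely, these signs place every zero strictly between the chains.

For $k\ne j$, the function $\gamma_j^--\gamma_k^+$ is convex and has finitely many zeros on its domain, so it has at most two. Over $I_j$, the lower chain of $\mathbf C_j$ does not meet its own upper chain. The upper chains therefore cut it into at most $2n-1$ arcs.

Take a point in the interior of an arc, and a disc around it that meets no upper chain. For $u_1,u_2$ close to its first coordinate, and $\bar u=(u_1+u_2)/2$,

$$\mu^-(\bar u)\le M\Big(\bar u,\frac{\gamma_j^-(u_1)+\gamma_j^-(u_2)}2\Big)\le\frac{\mu^-(u_1)+\mu^-(u_2)}2.$$

The first inequality uses the convexity of $\gamma_j^-$ and the monotonicity of $M$. The second uses Proposition 6.3. The continuous function $\mu^-$ is thus convex on each arc, and $\{\mu^-<0\}$ has at most $2n-1$ components.

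By symmetry, the same bound holds for $\{\mu^+>0\}$. The intersection in Eq. (11) has at most $2(2n-1)-1$ components. ∎

The sets $U_1,\dots,U_n$ have at most $2n(4n-3)$ endpoints in total, so at most $4n(4n-3)+1$ support sets occur on $\{M=0\}$. Adding the two choices of $\mathbf h$ and the two axes gives at most $32n^2$ support sets. Eq. (3) now yields the result for the two cases.

**Theorem 6.5.** *$L(n,1)\le12n+3$ and $L(n,2)\le288\,n^2$.*

### 6.5 The Worst-Case Bounds

Theorems 4.1, 5.1 and 6.1 and Proposition 3.1 combine as follows.

**Theorem 6.6.** *Let $n\ge4m$. For $m\ge1$,*

$$\Big\lfloor\frac nm\Big\rfloor^m\le L_0(n,m)\le\Big(\frac{3en}m\Big)^m,\qquad \Big\lfloor\frac n{2m}\Big\rfloor^m\le V(n,m)\le2\Big(\frac{en}m\Big)^m,$$

$$\Big\lfloor\frac n{2m}\Big\rfloor^m\le L(n,m)\le3^m\Big(\frac{en}{m+1}\Big)^{m+1}.$$

*For $m\ge2$,*

$$\frac14\Big\lfloor\frac{n-2}{m-1}\Big\rfloor^{m-1}\le R_0(n,m)\le L_0(n,m-1),$$

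$$\frac14\Big\lfloor\frac{n-4}{2m-2}\Big\rfloor^{m-1}\le R(n,m)\le L(n,m-1).$$

Adding Theorem 6.5 gives the exact orders.

**Corollary 6.7.** *Fix $m$ and let $n\to\infty$.*

1. *Without bias, $L_0=\Theta(n^m)$ for all $m\ge1$, and $R_0=\Theta(n^{m-1})$ for all $m\ge2$.*
2. *With bias, $V=\Theta(n^m)$ for all $m\ge1$.*
3. *With bias, $L=\Theta(n^m)$ for $m=1,2$, and $R=\Theta(n^{m-1})$ for $m=2,3$.*

By the second statement, one path can use, as sets of support vectors, a constant fraction of all the subsets that halfspaces cut from a class. If $m$ also grows, Theorem 6.6 gives $L_0=(\Theta(n/m))^m$ for all $n\ge4m$. The same formula holds for $L$ when in addition $n\le2^{O(m)}$.

For the model with bias, a factor $n$ remains between the bounds on $L$ for fixed $m\ge3$, and between the bounds on $R$ for fixed $m\ge4$. I have not closed this gap. The argument of Section 6.4 depends on the path being the zero set of a single monotone function.

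In all cases, the discard set of one feature can have order $n^{m-1}$ components. A per-feature threshold, like the sure removal parameter proposed for the Lasso in [6], certifies a single interval. Describing exactly when a feature of the sparse SVM can be discarded may take a number of intervals that grows with the sample size, even with two features.
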